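\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Pm{\mathcal{P}}
\def\Hi{\mathcal{H}}
\def\Q{\mathbf{Q}}
\def\Seg{\operatorname{Seg}}
\def\dist{\operatorname{dist}}

\begin{document}

\title{Stable Pre-Images for Kernels on Probability Distributions:\\
A Kirszbraun Theorem for Wasserstein Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods represent probability distributions by vectors in a Hilbert space, but the centroids, principal modes and discriminant directions that they compute usually represent no distribution. To interpret them, one needs a stable extension of the inverse feature map to the whole space. We prove that such an extension exists, with constants that depend neither on the dimension of the feature space nor on the size of the dataset. For $1\le p\le 2$ and $q>p$, every map from a subset of a Hilbert space to distributions on $\R^d$ that is Lipschitz for the Wasserstein distance $W_q$ has an extension that is Lipschitz for $W_p$. At the endpoint $q=p$ the loss is $\sqrt{\log N}$ for $N$-point clouds, and on a bounded domain the extension has modulus of continuity $s\sqrt{\log(1/s)}$. The extension is also as accurate as nearest-neighbor decoding, up to an absolute constant, and among such extensions our rates are optimal for $p=2$ in every fixed dimension $d\ge3$. As an application, for $d\geq 3$ the inverse of the Sliced Wasserstein feature map on a ball extends to the entire feature space with its optimal H\"older exponent.
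\end{abstract}

\section{Introduction}

Images, histograms and point clouds are routinely treated as probability distributions and compared through optimal transport. Since the Wasserstein space is curved in dimension two and higher, a common strategy is to map the distributions into a Hilbert space and to run linear algorithms there. The result is then a vector, such as a cluster center, a point on a principal axis, or a point on the normal to a separating hyperplane. In morphometry and visualization this vector is useful only after it has been turned back into a distribution. This is the pre-image problem of kernel methods \cite{mika}. A good decoder should return each data point from its features, and it should send nearby vectors to nearby distributions.

Kolouri, Zou and Rohde \cite{kzr} introduced the Sliced Wasserstein kernels with this use in mind. Their feature map, the Radon cumulative distribution transform \cite{kpr}, is explicit and invertible, and they proposed to invert it along the discriminant direction of a support vector machine. The inverse, however, is defined only on the range of the map. This range is not convex \cite{kt,ps}, and Radon inversion outside of it can produce negative densities \cite{brpp,ps}. On the range itself, the stability of the inverse is now well understood through the work of Bonnotte \cite{bonnotte}, Carlier et al.\ \cite{cfmw}, Letrouit and M\'erigot \cite{lm}, and Zighem \cite{zighem}. These estimates do not apply to the vectors that the algorithms produce.

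Leaving the range is a Lipschitz extension problem. Kirszbraun \cite{kirszbraun} solved it for maps between Hilbert spaces. His theorem has been carried over to 2-uniformly convex targets by Ball \cite{ball}, to targets with an upper curvature bound by Lang and Schroeder \cite{ls}, to 2-barycentric targets by Mendel and Naor \cite{mn}, and recently to $\ell_1$ \cite{openai}. For general Banach targets there are results whose constants grow with the dimension or the cardinality of the source \cite{jls,ln}. The quadratic Wasserstein space belongs to none of these classes. It has no upper curvature bound, and Andoni, Naor and Neiman \cite{ann} showed that over $\R^3$ it contains the square root of every finite metric almost isometrically. The closest work we know of is that of Lavenant \cite{lavenant}, who extended Wasserstein-valued Lipschitz maps from the boundary of a smooth finite-dimensional domain, without a bound on the new Lipschitz constant in terms of the old one.

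Here we prove an extension theorem for Wasserstein targets and arbitrary subsets $S$ of an arbitrary Hilbert space. Let $1\le p\le2$ and $q>p$, and let $f$ be a map from $S$ to distributions on $\R^d$ that is $L$-Lipschitz for $W_q$. We show that there is a map $F$ on the whole space with
\[
W_p(F(z),f(a))\le CL\|z-a\|,\qquad
W_p(F(z),F(w))\le CL\sqrt{d\Big(1+\frac1{q-p}\Big)}\,\|z-w\|
\]
for all $a\in S$ and all $z,w$, where $C$ is an absolute constant. The same theorem covers the endpoint $q=p$ with the loss of the square root of a logarithm, and we show that for $p=2$ and $d\ge3$ this loss is optimal for maps that satisfy the first inequality. The proof reduces the problem, by duality, to an inequality for a reversible random walk. We run the walk twice from $z$ and average the displacement interpolation between the two data points that are reached. The variation of this average is bounded by an entropy that is computed in $\R^d$, which is why the dimension of the feature space does not appear.

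\textbf{Paper organization.} Section \ref{sec:background} collects the definitions and the known results that we use. Section \ref{sec:main} proves the extension theorem (Theorem \ref{thm:main} and Corollary \ref{coro:three}). Section \ref{sec:methods} applies it to the Sliced Wasserstein kernels and to kernel $k$-means, PCA and SVM. Section \ref{sec:lower} gives the matching lower bound, and Section \ref{sec:discussion} lists what remains open.

\section{Background}
\label{sec:background}

Throughout, $\Hi$ is a real Hilbert space and $\log_+=\max(\log,0)$. The letter $C$ denotes an absolute constant that may change from line to line, and $x\lesssim y$ means $x\le Cy$.

\subsection{The $L^p$-Wasserstein distance}

\begin{defn}
Let $\Pm_p(\R^d)$ be the set of probability measures on $\R^d$ with finite $p$-th moment. For $\mu,\nu\in\Pm_p(\R^d)$,
\[
W_p(\mu,\nu):=\Big(\min_\gamma\int|x-y|^p\,d\gamma(x,y)\Big)^{1/p},
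\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. An \emph{$N$-point cloud} is a measure $\frac1N\sum_{i=1}^N\delta_{x_i}$, with repetitions allowed.
\end{defn}

A normalized digital image whose integer intensities sum to $N$ is an $N$-point cloud. We use three standard facts \cite{villani}. First, $W_p^p$ is jointly convex under mixtures,
\begin{equation}\label{eq:convex}
W_p^p\Big(\sum_it_i\mu_i,\sum_it_i\nu_i\Big)\le\sum_it_iW_p^p(\mu_i,\nu_i).
\end{equation}
Second, $W_p$ is jointly lower semicontinuous for weak convergence, and its closed balls are weakly compact. Third, pushing forward by a 1-Lipschitz map does not increase $W_p$.

\subsection{The Sliced Wasserstein feature map}

\begin{defn}
For $\mu\in\Pm_2(\R^d)$ and a unit vector $\theta$, let $\phi(\mu)(\theta,\cdot)$ be the quantile function of the image of $\mu$ under $x\mapsto\theta\cdot x$. We regard $\phi(\mu)$ as an element of $L^2(\mathbb{S}^{d-1}\times(0,1))$, with the uniform probability measure, and put $SW(\mu,\nu):=\|\phi(\mu)-\phi(\nu)\|$.
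\end{defn}

Up to normalization, $\phi$ differs from the feature map of \cite{kzr} by a translation and a linear isometry. The following result is due to Zighem \cite[Theorem 1.1 and Remark 3.6]{zighem}. We need it only in Section \ref{sec:methods}.

\begin{thm}\label{thm:zighem}
Let $d\ge2$ and $1\le q<\infty$ with $q\ne(d+2)/2$. For probability measures on the unit ball of $\R^d$,
\[
W_q(\mu,\nu)\le C_{d,q}\,SW(\mu,\nu)^{\min\{1/q,\,2/(d+2)\}}.
\]
Moreover, $W_2$ is not bounded on these measures by a multiple of $SW^\alpha$ for any $\alpha>2/(d+2)$.
\end{thm}

\subsection{Extension of maps}

\begin{defn}
Let $S\subset\Hi$ and $f:S\to\Pm_p(\R^d)$. A map $F:\Hi\to\Pm_p(\R^d)$ is an \emph{$A$-faithful extension} of $f$ if
\[
W_p(F(z),f(a))\le A\|z-a\|\qquad\text{for all }z\in\Hi,\ a\in S.
\]
\end{defn}

Such a map agrees with $f$ on $S$, and its error on a noisy feature vector is proportional to the noise. If $f$ is $L$-Lipschitz and $S$ is finite, nearest-neighbor decoding is $2L$-faithful, but in general it is discontinuous.

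We recall two classical theorems. The first is due to Schoenberg \cite{schoenberg}. The second is a special case of Whitney's extension theorem \cite[Chapter VI, Theorem 4]{stein}.

\begin{thm}\label{thm:schoenberg}
For $0<\alpha\le1$, the space $\Hi$ with the metric $\|z-w\|^\alpha$ embeds isometrically into a Hilbert space.
\end{thm}

\begin{thm}\label{thm:whitney}
For every finite nonempty $Z\subset\R^3$ there is a linear operator that extends each $g:Z\to\R$ to a $C^1$ function on $\R^3$ whose gradient vanishes on $Z$. If $|g|\le1$ and $|g(x)-g(y)|\le|x-y|^2$ on $Z$, then this gradient is $C$-Lipschitz.
\end{thm}

\section{Lipschitz Extension into Wasserstein Space}
\label{sec:main}

In this section $1\le p\le2$. We first prove a transport estimate and an estimate for random walks. We then combine them on finite sets, and finally pass to the whole space. One hypothesis covers all the cases of interest.

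\begin{defn}
A \emph{gauge} is a nonincreasing function $\Lambda:(0,\infty)\to[1,\infty)$ such that $s\Lambda(s)$ is nondecreasing. A map $f:S\to\Pm_p(\R^d)$ is \emph{$\Lambda$-admissible} if, for all distinct $a,b\in S$, there is a coupling $\gamma$ of $f(a)$ and $f(b)$ such that, with $D=\|a-b\|$,
\begin{equation}\label{eq:admissible}
\int|x-y|^p\,d\gamma\le D^p,\qquad
\int|x-y|^p\log_+\frac{|x-y|}{D}\,d\gamma\le D^p\Lambda(D).
\end{equation}
\end{defn}

Note that \eqref{eq:admissible} remains true when $D$ is increased.

\subsection{Mixtures of segments}

A mixture is a poor interpolant, because $W_2(\delta_0,(1-t)\delta_0+t\delta_1)=\sqrt t$ is not Lipschitz in $t$. We begin by showing that mixtures behave better once the mass is spread along the transport rays. For a probability measure $\Gamma$ on $\R^d\times\R^d$, let $\Seg(\Gamma)$ be the law of $(1-U)X+UY$, where $(X,Y)$ has law $\Gamma$ and $U$ is independent and uniform on $[0,1]$. This is the time average of McCann's displacement interpolation \cite{mccann}. It is linear in $\Gamma$, and it does not change when $\Gamma$ is transposed. For $e=(x,y)$ we write $|e|=|x-y|$, and we read $0/0$ as $0$.

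\begin{thm}\label{thm:segments}
Let $\Gamma$ and $\Gamma'$ be countably supported probability measures on $\R^d\times\R^d$ with finite $p$-th moments and the same first marginal. For every $\tau>0$,
\[
W_p^p(\Seg\Gamma,\Seg\Gamma')\le
2\tau^p\sum_e|e|^p\big(\Gamma(e)+\Gamma'(e)\big)
+2\tau^{p-2}\sum_e|e|^p\frac{(\Gamma(e)-\Gamma'(e))^2}{\max(\Gamma(e),\Gamma'(e))}.
\]
\end{thm}

\begin{proof}
Put $m_e=\max(\Gamma(e),\Gamma'(e))$ and $\theta_e=|\Gamma(e)-\Gamma'(e)|/m_e$. Let $\bar\Gamma$ equal $\min(\Gamma,\Gamma')$ off the diagonal, and define it on the diagonal so that it has the common first marginal.

Take $e=(x,y)$ with $x\neq y$ and $\Gamma(e)>\Gamma'(e)$, and parametrize its segment by $x+u(y-x)$. Send $u$ to $0$ if $u\le\theta_e$, and to $(u-\theta_e)/(1-\theta_e)$ otherwise. This turns the uniform mass $\Gamma(e)$ on the segment into the uniform mass $\Gamma'(e)$ plus an atom at $x$. No point moves by more than $\theta_e|e|$. Doing so for every such $e$ gives
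\[
W_p^p(\Seg\Gamma,\Seg\bar\Gamma)\le\sum_{e:\,\Gamma(e)>\Gamma'(e)}|e|^pm_e\theta_e^p .
\]
The same holds with $\Gamma$ and $\Gamma'$ exchanged, so $W_p^p(\Seg\Gamma,\Seg\Gamma')\le2\sum_e|e|^pm_e\theta_e^p$. Finally, $\theta^p\le\tau^p+\tau^{p-2}\theta^2$ because $p\le2$.
\end{proof}

\subsection{Reversible walks that keep their scale}
\label{sec:walks}

Fix $\eta=1/200$. Let $V\subset\Hi$ be finite, let $r:V\to(0,\infty)$ be 1-Lipschitz, and put $r_{zw}=\min(r(z),r(w))$. We call $z$ and $w$ \emph{neighbors} if $0<\|z-w\|\le\eta r_{zw}$. Suppose that we are given numbers $k_z>0$ and $c_{zw}=c_{wz}\ge0$, with $c_{zw}=0$ unless $z,w$ are neighbors, such that
\begin{equation}\label{eq:killing}
\sum_wc_{zw}\frac{\|z-w\|^2}{r_{zw}^2}\le\eta^2k_z\qquad\text{for all }z\in V.
\end{equation}
Put $\kappa_z=k_z+\sum_wc_{zw}$. Consider the walk that jumps from $z$ to $w$ with probability $c_{zw}/\kappa_z$ and stops at $z$ with probability $k_z/\kappa_z$. Its trajectory is a finite path $(z_0,\dots,z_n)$, whose law we denote by $\Prob_a$ when $z_0=a$. The $\sigma$-algebra $\mathcal F_s$ records the first $s$ decisions to jump or to stop. Let $\omega_a(b)=\Prob_a(z_n=b)$ and $\Q=\sum_ak_a\Prob_a$. We write $\Q[\cdot]$ for the integral with respect to $\Q$.

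The measure $\Q$ gives a path the mass $k_{z_0}k_{z_n}\prod_{s<n}c_{z_sz_{s+1}}/\prod_{s\le n}\kappa_{z_s}$, so it is invariant under reversal of paths. In particular $k_a\omega_a(z)=k_z\omega_z(a)$. The expected number of visits to $z$ under $\Prob_a$ is therefore $\omega_a(z)\kappa_z/k_z=\omega_z(a)\kappa_z/k_a$. Hence, for every function $u\ge0$,
\begin{equation}\label{eq:occupation}
k_a\,\E_a\sum_{s<n}u(z_s,z_{s+1})=\sum_{z,w}\omega_z(a)\,c_{zw}\,u(z,w).
\end{equation}
All sums over $z,w$ run over ordered pairs. For a path we define
\[
r_-=\min_sr(z_s),\qquad r_+=\max_sr(z_s),\qquad\rho=2r_++\max_s\|z_s-z_0\|.
\]
The walk may have a strong drift. The next theorem says that, on average over the starting point, it still stays at one scale and travels a distance comparable to that scale. The drift is cancelled by the forward and backward martingale decomposition of Lyons and Zheng \cite{lz}, which Naor, Peres, Schramm and Sheffield \cite{npss} brought to Lipschitz extension.

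\begin{thm}\label{thm:walk}
Under assumption \eqref{eq:killing}, $\ \Q\big[r_-^p(\rho/r_-)^4\big]\lesssim\sum_zk_zr(z)^p$.
\end{thm}

\begin{proof}
We start with a tail bound. Let $\zeta_s$ be $\mathcal F_{s+1}$-measurable martingale differences in a Hilbert space that vanish for $s>n$. Assume that $\|\zeta_s\|\le1$, and that $\E_a[\|\zeta_s\|^2\mid\mathcal F_s]\le k_{z_s}/\kappa_{z_s}$ on $\{s\le n\}$. The last bound is the conditional probability that $n=s$. So, from any stopping time on, the conditional expectation of $\sum\|\zeta_s\|^2$ is at most $1$. By Doob's maximal inequality, the partial sums then move a distance of at least $2$ with conditional probability at most $1/4$. When they first do so, they have moved less than $3$. Iterating,
\begin{equation}\label{eq:tail}
\Prob_a\Big(\max_t\Big\|\sum_{s\le t}\zeta_s\Big\|\ge3m\Big)\le4^{-m},\qquad m=0,1,2,\dots
\end{equation}

Set $z_{-1}=z_0$ and $z_{n+1}=z_n$. For a Hilbert-valued function $g$ on $V$, let $\beta_g(z)=\sum_w(c_{zw}/\kappa_z)(g(w)-g(z))$, and for $0\le s\le n$ let
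\[
\xi^g_s=g(z_{s+1})-g(z_s)-\beta_g(z_s),\qquad
\tilde\xi^g_s=g(z_{s-1})-g(z_s)-\beta_g(z_s).
\]
The $\xi_s^g$ are martingale differences, and the $\tilde\xi_s^g$ are the same quantities for the reversed path, listed backwards. Let $M_g=\max_t\|\sum_{s\le t}\xi_s^g\|$, and let $\tilde M_g$ be the value of $M_g$ on the reversed path. Since $\sum_{s\le t}(\xi_s^g-\tilde\xi_s^g)=g(z_{t+1})+g(z_t)-2g(z_0)$, we have
\begin{equation}\label{eq:fb}
\|g(z_t)-g(z_0)\|\le\tfrac12M_g+\tilde M_g+\tfrac12\|g(z_{t+1})-g(z_t)\|.
\end{equation}

We use this for $g=\log r$ and for $g=\mathrm{id}$. For neighbors, $|\log r(z)-\log r(w)|\le\|z-w\|/r_{zw}\le\eta$. By \eqref{eq:killing}, the bound \eqref{eq:tail} therefore applies to the sequences
\[
\frac{\xi_s^{\log r}}{2\eta}\qquad\text{and}\qquad
\frac{\xi_s^{\mathrm{id}}}{2^jr(z_0)}\,\mathbf 1\{r(z_s)\le2^jr(z_0)\},\quad j=0,1,2,\dots
\]
Let $U$ and $U_j$ be the maximal norms of their partial sums, and put $\Theta=\max\{U,\max_j(U_j-3j)\}$. Then $\Prob_a(\Theta\ge3m)\le3\cdot4^{-m}$, so $\E_ae^{\Theta/4}\le C$ for every $a$. Let $\tilde\Theta$ be the value of $\Theta$ on the reversed path, and put $T=1+\max(\Theta,\tilde\Theta)$.

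From \eqref{eq:fb} with $g=\log r$ we get $\log(r_+/r_-)\le6\eta T$. Take the least $j\geq0$ with $2^jr(z_0)\ge r_+$. Then $j\le2T$ and $2^jr(z_0)\le2r_+$, and all the indicators above equal $1$. Hence $M_{\mathrm{id}}\le2r_+(\Theta+3j)\le14r_+T$, and likewise for $\tilde M_{\mathrm{id}}$. Now \eqref{eq:fb} with $g=\mathrm{id}$ gives $\rho\lesssim r_+T$. Since $24\eta<1/4$,
\[
r_-^p(\rho/r_-)^4\lesssim r_-^p\,T^4e^{24\eta T}\lesssim r(z_0)^pe^{\Theta/4}+r(z_n)^pe^{\tilde\Theta/4}.
\]
By reversal, the two terms on the right have the same $\Q$-integral, and it is at most $C\sum_ak_ar(a)^p$.
\end{proof}

\subsection{Extension to finite sets}

The following statement contains the main work. Its third step follows the duality method of Ball \cite{ball}, with mixtures playing the part of the barycenters in \cite{mn}.

\begin{thm}\label{thm:finite}
Let $S$ and $V$ be disjoint, finite and nonempty subsets of $\Hi$, and let $f:S\to\Pm_p(\R^d)$ be $\Lambda$-admissible. For $z\in V$, let $z^*$ be a nearest point of $S$ and put $r(z)=\|z-z^*\|$. Then there is a map $F:V\to\Pm_p(\R^d)$ such that
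\[
W_p(F(z),f(z^*))\lesssim r(z),\qquad
W_p(F(z),F(w))\lesssim\sqrt{d\Lambda(r_{zw})}\,\|z-w\|
\]
for all $z\in V$ and all pairs of neighbors $z,w$.
\end{thm}

\begin{proof}
\emph{Step 1: rounding.} Let $G_j=(2^j/\sqrt d)\Z^d$ for $j\in\Z$, so that $G_{j+1}\subset G_j$. Define $j(z)$ by $2^{j(z)}\le r(z)<2^{j(z)+1}$. Let $\mu_z$ be the image of $f(z^*)$ under rounding to $G_{j(z)}$. Rounding moves points by at most $r(z)/2$, so it is enough to prove the theorem with $\mu_z$ in place of $f(z^*)$. All the $\mu_z$ live on the finest lattice in use, which we call $Y$.

For $a,b\in V$ put $D(a,b)=\|a-b\|+r(a)+r(b)\ge\|a^*-b^*\|$. Take a coupling of $f(a^*)$ and $f(b^*)$ that satisfies \eqref{eq:admissible} with $D=D(a,b)$, using the diagonal coupling if $a^*=b^*$. Round both coordinates to obtain a coupling $\gamma_{ab}$ of $\mu_a$ and $\mu_b$. We make these choices so that $\gamma_{ba}$ is the transpose of $\gamma_{ab}$. Rounding turns a length $\ell$ into a length of at most $2\max(\ell,D)$. Therefore
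\begin{equation}\label{eq:rounded}
\sum_e|e|^p\gamma_{ab}(e)\lesssim D^p,\qquad
\sum_e|e|^p\log\Big(2+\frac{|e|}D\Big)\gamma_{ab}(e)\lesssim D^p\Lambda(D).
\end{equation}

\emph{Step 2: the entropy of the couplings.} Fix $a\in V$, and let $\mathcal E_a$ be the set of $e=(x,y)\in Y\times Y$ with $\mu_a(x)>0$ and $x\ne y$. For such $e$ define
\[
\lambda_a(e)=\mu_a(x)\sum_{i\le j(a)}\mathbf 1\{y\in G_i\}\Big(10+\frac{10|e|}{2^i}\Big)^{-(d+4)},
\qquad
\Phi_{a,e}(m)=m\log\frac m{\lambda_a(e)}-m+\lambda_a(e).
\]
Then $0<\lambda_a(e)<\infty$, and $\Phi_{a,e}\ge0$ on $[0,\infty)$. We claim that for every $b\in V$, with $D=D(a,b)$,
\begin{equation}\label{eq:entropy}
\sum_{e\in\mathcal E_a}|e|^p\,\Phi_{a,e}(\gamma_{ab}(e))\lesssim d\,D^p\Lambda(D)\,\frac D{r_{ab}}.
\end{equation}
The unit ball of $\R^d$ has volume at most $(2\pi \mathrm{e}/d)^{d/2}$. Comparing volumes, for an integer $l\ge1$ at most $(10l)^d$ points of $G_i$ lie within distance $l2^i$ of $x$. Grouping the points by $l-1\le|x-y|/2^i<l$ gives
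\[
\sum_{y\in G_i}|x-y|^p\Big(10+\frac{10|x-y|}{2^i}\Big)^{-(d+4)}\le2^{ip}\sum_{l\ge1}l^2(10l)^{-4}\le2^{ip}.
\]
Hence $\sum_e|e|^p\lambda_a(e)\le2r(a)^p\le 2D^p$. Next, suppose that $\gamma_{ab}(e)>0$. Then $y\in G_i$ for $i=\min(j(a),j(b))$, and $2^i>r_{ab}/2$. Since $\gamma_{ab}(e)\le\mu_a(x)$,
\[
\log\frac{\gamma_{ab}(e)}{\lambda_a(e)}\le(d+4)\log\Big(10+\frac{20|e|}{r_{ab}}\Big)
\lesssim d\log\Big(2+\frac{|e|}D\Big)+d\log\frac D{r_{ab}}.
\]
Together with \eqref{eq:rounded}, these two bounds prove \eqref{eq:entropy}.

\emph{Step 3: duality.} For neighbors $z,w$ put $\tau_{zw}=\sqrt{d\Lambda(r_{zw})}\,\|z-w\|/r_{zw}$. We must find $F$ for which all the ratios
\[
\frac{W_p^p(F(z),\mu_z)}{r(z)^p},\qquad\frac{W_p^p(F(z),F(w))}{(\tau_{zw}r_{zw})^p}
\]
are bounded by an absolute constant. By \eqref{eq:convex}, the vectors that dominate this finite list of ratios for some $F$ form a convex set, and this set is closed under increasing coordinates. If it misses the constant vector $(K,\dots,K)$, a separating hyperplane gives nonnegative weights for which the weighted average of the ratios is at least $K$ for every $F$. It thus suffices to prove the following. Given weights $\alpha_z\geq0$, and symmetric weights $h_{zw}\ge0$ on the pairs of neighbors, not all zero, there is an $F$ with
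\begin{equation}\label{eq:dual}
\sum_z\alpha_zW_p^p(F(z),\mu_z)+\sum_{z,w}h_{zw}W_p^p(F(z),F(w))
\lesssim\sum_z\alpha_zr(z)^p+\sum_{z,w}h_{zw}(\tau_{zw}r_{zw})^p.
\end{equation}
Increasing the $\alpha_z$ slightly, we may assume that they are all positive.

\emph{Step 4: the map $F$.} We use the walk of Section \ref{sec:walks} with
\[
k_z=\alpha_z+\eta^{-2}\sum_wh_{zw}\tau_{zw}^p,\qquad
c_{zw}=h_{zw}\tau_{zw}^p\frac{r_{zw}^2}{\|z-w\|^2}=h_{zw}\tau_{zw}^{p-2}\,d\Lambda(r_{zw}).
\]
Condition \eqref{eq:killing} holds. Since $r(z)\le(1+\eta)r_{zw}$ for neighbors, the quantity $E:=\sum_zk_zr(z)^p$ is at most $C$ times the right side of \eqref{eq:dual}. Define
\[
\Gamma^a_w=\sum_b\omega_w(b)\gamma_{ab},\qquad
\Gamma_{zw}=\sum_a\omega_z(a)\Gamma^a_w,\qquad
F(z)=\Seg(\Gamma_{zz}).
\]
We show that the left side of \eqref{eq:dual} is at most $CE$. Put $\sigma(z)=\sum_b\omega_z(b)D(z,b)^p$. As $D(z_0,z_n)\le\rho$, Theorem \ref{thm:walk} gives
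\begin{equation}\label{eq:sigma}
\sum_zk_z\sigma(z)=\Q[D(z_0,z_n)^p]\lesssim E.
\end{equation}
By \eqref{eq:rounded}, $W_p(\Seg\gamma_{ab},\mu_z)\le W_p(\Seg\gamma_{ab},\mu_a)+W_p(\mu_a,\mu_z)\lesssim D(z,a)+D(z,b)$. So \eqref{eq:convex} yields $W_p^p(F(z),\mu_z)\lesssim\sigma(z)$, and \eqref{eq:sigma} bounds the first sum in \eqref{eq:dual}.

For the second sum, note that $\Gamma_{wz}$ is the transpose of $\Gamma_{zw}$, so that $\Seg\Gamma_{zw}=\Seg\Gamma_{wz}$. We pass from $F(z)$ to $F(w)$ through this measure. The symmetry of $h$ and \eqref{eq:convex} give
\[
\sum_{z,w}h_{zw}W_p^p(F(z),F(w))\le4\sum_{z,w}h_{zw}\sum_a\omega_z(a)\,W_p^p(\Seg\Gamma^a_z,\Seg\Gamma^a_w).
\]
Both $\Gamma_z^a$ and $\Gamma_w^a$ have first marginal $\mu_a$, so Theorem \ref{thm:segments} applies, with $\tau=\tau_{zw}$. We have $D(a,b)\le D(z,a)+D(z,b)$, and for neighbors also $D(a,b)\le D(z,a)+D(w,b)$. By \eqref{eq:rounded} and \eqref{eq:sigma}, the first term in Theorem \ref{thm:segments} contributes at most
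\[
C\sum_{z,w}h_{zw}\tau_{zw}^p(\sigma(z)+\sigma(w))\lesssim\sum_zk_z\sigma(z)\lesssim E.
\]
The second term contributes at most $8J/d$, where
\[
J=\sum_a\sum_{e\in\mathcal E_a}|e|^p\sum_{z,w}\frac{\omega_z(a)\,c_{zw}}{\Lambda(r_{zw})}\,
\frac{(\Gamma_z^a(e)-\Gamma_w^a(e))^2}{\max(\Gamma_z^a(e),\Gamma_w^a(e))}.
\]

\emph{Step 5: the bound $J\lesssim dE$.} Fix $a$ and $e\in\mathcal E_a$, and write $\Phi=\Phi_{a,e}$. Under $\Prob_a$ consider the bounded nonnegative martingale $m_s=\E_a[\gamma_{az_n}(e)\mid\mathcal F_s]$. It equals $\Gamma^a_{z_s}(e)$ for $s\le n$ and $\gamma_{az_n}(e)$ for $s>n$. Let $v_s=1/\Lambda(\max_{t\le\min(s,n)}r(z_t))$. This sequence is adapted and nondecreasing, it ends at $1/\Lambda(r_+)$, and $v_s\geq1/\Lambda(r_{z_sz_{s+1}})$ for $s<n$. By \eqref{eq:occupation}, the innermost sum in $J$ is at most
\[
k_a\,\E_a\sum_{s\geq0}v_s\frac{(m_{s+1}-m_s)^2}{\max(m_s,m_{s+1})}.
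\]
Since $\Phi''(m)=1/m$, Taylor's formula gives
\[
\Phi(m')-\Phi(m)-\Phi'(m)(m'-m)\ge\frac{(m'-m)^2}{2\max(m,m')}\qquad(m>0,\ m'\ge0).
\]
If $m_s=0$ then $m_{s+1}=0$ almost surely. Using the martingale property, and then $\Phi\ge0$ and $v_s\le v_{s+1}$, we obtain
\[
\E_a\Big[v_s\frac{(m_{s+1}-m_s)^2}{\max(m_s,m_{s+1})}\Big]
\le2\,\E_a\big[v_{s+1}\Phi(m_{s+1})-v_s\Phi(m_s)\big].
\]
The sum over $s$ telescopes, and by bounded convergence it is at most $2\,\E_a[\Phi(\gamma_{az_n}(e))/\Lambda(r_+)]$. We multiply by $k_a|e|^p$, sum over $e$ and $a$, and apply \eqref{eq:entropy}. With $D=D(z_0,z_n)$ this gives
\[
J\lesssim d\,\Q\Big[D^p\,\frac{\Lambda(D)}{\Lambda(r_+)}\,\frac D{r_-}\Big].
\]
Now $r_-\le D\le\rho$, and $\Lambda(D)/\Lambda(r_+)\le\Lambda(r_-)/\Lambda(r_+)\le r_+/r_-\le\rho/r_-$. The integrand is therefore at most $r_-^p(\rho/r_-)^4$, and Theorem \ref{thm:walk} gives $J\lesssim dE$. This proves \eqref{eq:dual}.
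\end{proof}

\subsection{The extension theorem}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $1\le p\le2$, let $S$ be a nonempty subset of a Hilbert space $\Hi$, and let $f:S\to\Pm_p(\R^d)$ be $\Lambda$-admissible. Then $f$ has a $C$-faithful extension $F:\Hi\to\Pm_p(\R^d)$ such that
\[
W_p(F(z),F(w))\le C\|z-w\|\sqrt{d\,\Lambda(\|z-w\|)}\qquad\text{for all }z\neq w.
\]
If all the values of $f$ are supported in a closed convex set, then the values of $F$ can be taken to be supported in that set.
\end{thm}

\begin{proof}
Fix $a_0\in S$. We look for $F$ in the product over $z\in\Hi$ of the weakly compact balls $\{\nu:W_p(\nu,f(a_0))\le C\|z-a_0\|\}$. Each required inequality defines a closed subset of this product. By Tychonoff's theorem, it suffices to satisfy finitely many of them. We may therefore assume that $S$ is finite and contains $a_0$, and define $F$ only on $S\cup V$, where $V$ is finite and disjoint from $S$.

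Put $F=f$ on $S$, and on $V$ take the map of Theorem \ref{thm:finite}. For $z\in S$ let $z^*=z$ and $r(z)=0$. For all $z$ and all $a\in S$,
\[
W_p(F(z),f(a))\le Cr(z)+\|z^*-a\|\lesssim\|z-a\|.
\]
If $z,w\in V$ are neighbors, the second inequality follows from $\Lambda(r_{zw})\le\Lambda(\|z-w\|)$. For any other pair $z\ne w$ we have $r(z)+r(w)\le(1+2/\eta)\|z-w\|$, and hence
\[
W_p(F(z),F(w))\lesssim r(z)+\|z^*-w^*\|+r(w)\lesssim\|z-w\|.
\]
For the last statement, push $F(z)$ forward by the nearest-point projection onto the convex set.
\end{proof}

Three choices of the gauge give the results announced in the introduction.

\begin{coro}\label{coro:three}
Let $1\le p\le2$, let $S\subset\Hi$ be nonempty, and let $f:S\to\Pm_p(\R^d)$. In each of the following cases $f$ has a $CL$-faithful extension $F$ to $\Hi$ that satisfies the stated bound, where $s=L\|z-w\|$.
\begin{enumerate}
\item[(i)] If $f$ is $L$-Lipschitz for $W_q$ with $p<q<\infty$, then
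\[W_p(F(z),F(w))\le Cs\sqrt{d\,(1+1/(q-p))}.\]
\item[(ii)] If $f$ is $L$-Lipschitz for $W_p$ and its values are $N$-point clouds, then
\[W_p(F(z),F(w))\le Cs\sqrt{d\,(1+\log N)}.\]
\item[(iii)] If $f$ is $L$-Lipschitz for $W_p$ and its values are supported in a set of diameter $\Delta$, then
\[W_p(F(z),F(w))\le Cs\sqrt{d\,(1+\log_+(\Delta/s))}.\]
\end{enumerate}
\end{coro}

\begin{proof}
Rescale $\Hi$ so that $L=1$. In case (i), take a $W_q$-optimal coupling and use $\log_+u\le u^{q-p}/(q-p)$. This gives \eqref{eq:admissible} with $\Lambda=1+1/(q-p)$. In case (ii), an optimal matching moves no point by more than $N^{1/p}D$, so we can take $\Lambda=1+\log N$. In case (iii), no point moves by more than $\Delta$, so we can take $\Lambda(s)=1+\log_+(\Delta/s)$.
\end{proof}

In case (ii) the values of $F$ are general measures and need not be $N$-point clouds. The theorem also applies to maps from distributions to distributions.

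\begin{coro}
Theorem \ref{thm:main} and Corollary \ref{coro:three} remain true when $\Hi$ is replaced by $(\Pm_2(\R^k),W_2)$, with constants that do not depend on $k$.
\end{coro}

\begin{proof}
By the compactness argument above, it suffices to define $F$ on a finite set $T\supset S$. The $m$-point clouds in $\R^k$ form the quotient of a Euclidean space $(\R^k)^m$ by the permutations of the factors. By approximation and rescaling, for large $m$ we can map $T$ into this quotient so that every distance is multiplied by a factor between $1$ and $2$. Then $f$ lifts to a permutation-invariant $\Lambda$-admissible map on a subset of $(\R^k)^m$. Extend the lift by Theorem \ref{thm:main}, and replace its value at each point by the uniform mixture over all permutations of that point. By \eqref{eq:convex}, both inequalities are preserved. The new map descends to the quotient, where we apply them to optimally matched representatives. It remains to note that $s\sqrt{\Lambda(s)}$ is nondecreasing and at most doubles when $s$ is doubled.
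\end{proof}

\section{Pre-Images for Kernel-Based Algorithms}
\label{sec:methods}

\subsection{Inverting the Sliced Wasserstein kernels}

Let $\varphi$ be the feature map of any positive definite kernel on a class of distributions. Suppose that $W_q(\mu,\nu)\le L\|\varphi(\mu)-\varphi(\nu)\|^\alpha$ on this class, for some $q>2$ and $0<\alpha\le1$. By Theorem \ref{thm:schoenberg} and Corollary \ref{coro:three}(i), the inverse of $\varphi$ extends to a map on the whole feature space that is H\"older for $W_2$ with the same exponent $\alpha$. For the Sliced Wasserstein kernels this gives the following statement.

\begin{coro}\label{coro:sw}
Let $d\ge3$. There is a map $F$ from $L^2(\mathbb{S}^{d-1}\times(0,1))$ to the probability measures on the unit ball of $\R^d$ such that $F(\phi(\mu))=\mu$ for every such measure $\mu$, and
\[
W_2(F(z),F(w))\le C_d\|z-w\|^{2/(d+2)}\qquad\text{for all }z,w.
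\]
The exponent cannot be increased. For $d=2$, such a map exists for each exponent below $1/2$. Maps with these exponents also exist on the feature spaces of the Gaussian kernels $\exp(-\gamma SW^2)$, $\gamma>0$, and of the polynomial kernels $(1+\langle\phi(\mu),\phi(\nu)\rangle)^k$, $k\geq1$, with constants that may depend on $\gamma$.
\end{coro}

\begin{proof}
Use Theorem \ref{thm:zighem} with $2<q<(d+2)/2$ if $d\ge3$, and with an arbitrary $q>2$ if $d=2$. The same theorem excludes a larger exponent already on the range of $\phi$. For the Gaussian kernel, the squared feature distance is $2-2\exp(-\gamma SW^2)$, which is at least $c_\gamma SW^2$ because $SW\le2$. For the polynomial kernel, the feature vector contains $\sqrt k\,\phi(\mu)$ as an orthogonal component.
\end{proof}

\subsection{Kernel $k$-means, PCA and SVM}

A given dataset $\mu_1,\dots,\mu_m$ may satisfy a better estimate than the worst case. Let $L$ be the largest ratio $W_3(\mu_i,\mu_j)/SW(\mu_i,\mu_j)$ between distinct data points. Corollary \ref{coro:three}(i) provides a decoder $F$ that is $CL$-faithful and $CL\sqrt d$-Lipschitz for $W_2$. Apart from $L$, these constants do not depend on the dataset.

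In kernel $k$-means, let $z_i$ be the center to which $\mu_i$ is assigned. In kernel PCA, let $z_i$ be the projection of $\phi(\mu_i)$ onto the principal affine subspace. In both cases
\[
\sum_iW_2^2(F(z_i),\mu_i)\le CL^2\sum_i\|z_i-\phi(\mu_i)\|^2 .
\]
Thus the inertia and the unexplained variance, which are measured in feature space, bound the reconstruction error in the Wasserstein distance. Moreover, every line in feature space, such as a principal axis or the normal to an SVM hyperplane, is decoded to a Lipschitz curve of probability distributions. When the line is perturbed, the curve moves by at most $CL\sqrt d$ times the perturbation.

\section{Optimality of the Bounds}
\label{sec:lower}

We now give one family of datasets that matches all three cases of Corollary \ref{coro:three} for $p=2$. The measures are the wires of atoms of Andoni, Naor and Neiman \cite{ann}. We test an extension against a vector field and average its divergence, in the spirit of Brenier's dual formulation of measure-valued harmonic maps \cite{brenier,lavenant}.

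\begin{thm}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let $d\ge3$ and $A\ge1$, and let $N$ be so large that $n=\lfloor c_1\log N/\log(2A)\rfloor\ge1$. Then there are a finite set $S\subset\R^n$ and a map $f$ from $S$ to the $N$-point clouds in a subset of $\R^d$ of diameter at most $1$, such that $f$ is 1-Lipschitz for $W_2$ and every $A$-faithful extension $F:\R^n\to\Pm_2(\R^d)$ satisfies
\[
\sup_{\|z-w\|\le s}W_2(F(z),F(w))\ge c_2\frac{\sqrt n}A\,s\qquad\text{for all }0<s\le N^{-2}.
\]
\end{thm}

\begin{proof}
Projecting onto $\R^3$, we may assume that $d=3$. Let $R=8(1+C_0A^2)$, where $C_0\geq1$ is the absolute constant that appears below. Let $X$ be a maximal 1-separated subset of the closed ball $B_R\subset\R^n$. Its cardinality $K$ satisfies $2\le K\le(3R)^n$.

\emph{The data.} To the $i$-th point $a\in X$ assign $P_a=(i,i^2,i^3)/(2K^3)$, and join every two of these points by a segment. Put $\delta=1/(8K^9)$. The lengths $\ell_{ab}=|P_a-P_b|$ lie in $[\delta,1]$. Any four, or fewer, distinct points $(i,i^2,i^3)$ are affinely independent, and a nonzero integer determinant or cross product has size at least $1$. It follows that two segments without a common endpoint are at least $\delta$ apart. If two segments share an endpoint, it also follows that every point of the first beyond one third of its length is at least $\delta$ away from the second.

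Put $t=\delta^2/(2R)$, and divide the segment $[P_a,P_b]$ into $M_{ab}=\lceil\ell_{ab}^2/(t\|a-b\|)\rceil$ equal pieces. The number inside the ceiling is at least $1$, so $M_{ab}\le2\ell_{ab}^2/(t\|a-b\|)\le2/t$. The set $Z$ of all division points, endpoints included, has at most $2K^2/t$ elements. If $c_1$ is small enough, then $N\ge3K^2/t$ and $N\geq n$. Place $N-1$ atoms of mass $1/N$ on $Z$, at least one at each point, and call their sum $\nu$. With $\epsilon=\sqrt{t/N}\ge1/N$, define
\[
S=\epsilon X,\qquad f(\epsilon a)=\nu+\tfrac1N\delta_{P_a}.
\]
Moving one atom from each division point to the next along $[P_a,P_b]$ shows that
\[
W_2^2(f(\epsilon a),f(\epsilon b))\le\frac{\ell_{ab}^2}{NM_{ab}}\le\epsilon^2\|a-b\|\le\epsilon^2\|a-b\|^2,
\]
so $f$ is 1-Lipschitz.

\emph{The test field.} Let $\chi$ equal $0$ on $[0,1/3]$, equal $1$ on $[2/3,1]$, and be affine in between. Define $\psi:Z\to B_R$ by $\psi(P_a+\theta(P_b-P_a))=a+\chi(\theta)(b-a)$. If $x\ne y$ lie on the same segment, then $|x-y|\ge\ell_{ab}/M_{ab}$, and so
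\[
\|\psi(x)-\psi(y)\|\le3\|a-b\|\frac{|x-y|}{\ell_{ab}}\le3\|a-b\|M_{ab}\frac{|x-y|^2}{\ell_{ab}^2}\le\frac6t|x-y|^2 .
\]
Otherwise $\psi(x)=\psi(y)$ or $|x-y|\ge\delta$, and the same bound holds because $2R=\delta^2/t$. Also $\|t\psi\|\le1$. Extend each coordinate of $t\psi$ by Theorem \ref{thm:whitney}, and call the result $\Psi:\R^3\to\R^n$. By linearity, the estimate of that theorem applies to the inner product of $\Psi/6$ with every unit vector. Hence $\nabla\Psi$ vanishes on $Z$ and is $C_0$-Lipschitz in operator norm, for an absolute constant $C_0$. As $\nabla\Psi$ has rank at most $3$,
\begin{equation}\label{eq:hs}
\sum_{i=1}^n|\nabla\Psi_i(x)|^2\le3C_0^2\dist(x,Z)^2.
\end{equation}

Let $F$ be $A$-faithful, let $\Pi$ be the projection of $\R^n$ onto $B_R$, and put
\[
\nu_z=F(\epsilon\,\Pi z),\qquad u(z)=\epsilon^{-2}\int\Psi\,d(\nu_z-\nu).
\]
Choose $a\in X$ with $\|a-\Pi z\|\le1$. Then $W_2(\nu_z,f(\epsilon a))\le A\epsilon$, the measure $f(\epsilon a)$ lives on $Z$, and $\epsilon^{-2}\int\Psi\,d(f(\epsilon a)-\nu)=a$. Taylor's formula at the points of $Z$, and \eqref{eq:hs}, give
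\begin{equation}\label{eq:near}
\|u(z)-\Pi z\|\le1+C_0A^2=\frac R8,\qquad\sum_i\|\nabla\Psi_i\|^2_{L^2(\nu_z)}\le3C_0^2A^2\epsilon^2.
\end{equation}
Let $h=s/\epsilon\le1/n$, and write the supremum in the statement as $\beta\epsilon$. Taylor's formula along an optimal coupling gives $|u_i(z\pm he_i)-u_i(z)|\le\beta\epsilon^{-1}\|\nabla\Psi_i\|_{L^2(\nu_z)}+C_0\beta^2$. By \eqref{eq:near} and the Cauchy--Schwarz inequality, for every choice of signs,
\begin{equation}\label{eq:div}
\sum_{i=1}^n|u_i(z\pm he_i)-u_i(z)|\le\sqrt{3n}\,C_0A\beta+C_0n\beta^2 .
\end{equation}

\emph{Averaging.} Let $m=\lceil4R^2/(nh^2)\rceil$, and let $z$ be the random vector with $z_i=\frac h2\sum_{j=1}^m\varsigma_{ij}$, where the $\varsigma_{ij}$ are independent uniform signs. Then $v:=\E\|z\|^2=nmh^2/4$ lies in $[R^2,2R^2]$, and $\E\|z\|^4\le3v^2$. For $x\ge0$ we have $x\min(x,\sqrt v)\ge x^2-x^4/(4v)$. Therefore
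\[
\E\langle z,\Pi z\rangle=\E\big[\|z\|\min(\|z\|,R)\big]\ge\frac R{\sqrt v}\,\E\big[\|z\|\min(\|z\|,\sqrt v)\big]\ge\frac{R\sqrt v}4 .
\]
With \eqref{eq:near}, this gives $\E\langle z,u(z)\rangle\ge R\sqrt v/8\ge v/12$. On the other hand, flipping one sign at a time and using \eqref{eq:div},
\[
\E\langle z,u(z)\rangle=\frac h4\sum_{j=1}^m\E\sum_{i=1}^n\varsigma_{ij}\big(u_i(z)-u_i(z-h\varsigma_{ij}e_i)\big)
\le\frac{hm}4\big(\sqrt{3n}\,C_0A\beta+C_0n\beta^2\big).
\]
So $nh/12\le\sqrt{3n}\,C_0A\beta+C_0n\beta^2$, which forces $\beta\ge c_2\min(\sqrt n\,h/A,\sqrt h)$. Since $h\le1/n$, the minimum equals $\sqrt n\,h/A$.
\end{proof}

For fixed $A$ and $d\geq3$, the theorem shows that $\sqrt{\log N}$ is the right order in Corollary \ref{coro:three}(ii). Taking $s=N^{-2}$ shows the same for $\sqrt{\log(1/s)}$ in case (iii). For case (i), let $q=2+1/\log N$. On $N$-point clouds $W_q\le N^{1/2-1/q}W_2\le2W_2$, so the factor $(q-2)^{-1/2}$ cannot be improved as $q$ decreases to $2$.

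\section{Discussion}
\label{sec:discussion}

We have shown that Lipschitz maps from subsets of a Hilbert space into Wasserstein space extend with constants that are independent of the source, at the price of an arbitrarily small loss in the exponent of the distance or, on a bounded domain, the square root of a logarithm. For kernel methods, this means that a stability estimate for the inverse feature map on the data yields a stable decoder on the whole feature space. For the Sliced Wasserstein kernels in dimension at least three, the decoder keeps the optimal H\"older exponent.

The result has limits. It is an existence theorem, and we give no efficient algorithm for evaluating the decoder. The lower bound matches the upper bound only for extensions whose faithfulness constant is bounded. For arbitrary extensions, Theorem \ref{thm:lower} still applies, because an $A$-Lipschitz extension is $A$-faithful, but it then gives only a loss of order $(\log N/\log\log N)^{1/4}$. We also do not know whether the factor $\sqrt d$ is optimal.

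Finally, the wires in Section \ref{sec:lower} must not cross, so the example needs three dimensions. On the line no loss occurs for $W_2$, since quantile functions form a closed convex subset of a Hilbert space. In the plane, which is the case of images, our upper bounds hold, and we do not know whether the logarithm can be removed.

\end{document}
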